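# How Long Does Low Reward Variance Stall RLHF? A Sharp Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin et al. (2025) proved that policy gradient needs time $\Omega(L^{-2}\sigma^{-2/3})$ to raise an expected reward by a fixed amount, where $\sigma^2$ is the initial reward variance and $L$ is the output length. We determine the optimal form of this bound. For any autoregressive policy with logit Jacobians bounded by $J$, raising a reward by $\gamma\le 1/2$ under KL coefficient $\lambda$ takes time
$$\Omega\Big(\frac{1}{LJ^2}\Big(\frac{\gamma}{\sigma}+\frac{\lambda\gamma^2}{\sigma^2}\Big)\Big).$$
This rate is attained, up to an absolute constant, in all five parameters simultaneously. Thus the variance exponent improves from $-1/3$ to $-1/2$ without KL regularization and to $-1$ with it. We also find the exact leading constant for small $\gamma$ and $\sigma$, and prove lower bounds for discrete updates with sampled gradients.

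## 1 Introduction

In Reinforcement Learning from Human Feedback (RLHF), a language model is trained by policy gradient against a reward model, with a KL penalty tying it to its starting point [1]. Razin et al. [2] identified a basic obstacle to this procedure. When the reward model scores the initial policy's likely outputs almost equally, training is slow, however accurately those outputs are ranked.

Their main theorem bounds the time to any reward improvement from below by the inverse cube root of the reward variance. Later work uses this rate as the timescale of training [3]. Yet the theorem has no matching upper bound, and it becomes weaker as the KL penalty grows. This leaves the question:

> ***How long does low reward variance actually stall RLHF?***

We answer it in the setting of [2]. We first prove a stronger lower bound, in which KL regularization changes the variance exponent (Section 3.2). We then show that the bound is optimal and compute its leading constant (Section 3.3). For a fixed target increase and Jacobian bound, the results compare as follows.

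| Result | Policies | Time to increase the reward |
|---|---|---|
| [2, Theorem 4] | autoregressive | $\Omega\big(\min\{1,\lambda^{-1}\}\,L^{-2}\sigma^{-2/3}\big)$ |
| [2, Proposition 3] | tabular | $\Omega(\sigma^{-1})$ |
| This work | autoregressive | $\Omega\big(L^{-1}(\sigma^{-1}+\lambda\sigma^{-2})\big)$, tight |

Finally, we treat sampled gradients (Section 3.4), an extension that [2] left open.

## 2 Preliminaries

Let $\mathcal X$ be a set of prompts, $\mathcal V$ a finite vocabulary, and $\mathcal Y=\mathcal V^L$ the set of outputs. A policy $\pi_\theta$ assigns to each prompt a distribution on $\mathcal Y$. The initial policy is $\pi_0=\pi_{\theta_0}$.

### 2.1 The RLHF Objective

For a reward $r:\mathcal X\times\mathcal Y\to[-1,1]$, write $V_r(\theta;x)=\mathbb E_{y\sim\pi_\theta(\cdot|x)}[r(x,y)]$. Given a reward model $r_{\rm RM}$ with values in $[-1,1]$, a finite training set $\mathcal S\subseteq\mathcal X$, and $\lambda\ge0$, RLHF maximizes
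$$\phi(\theta)=\mathbb E_{x\sim\mathcal S}\big[V_{r_{\rm RM}}(\theta;x)-\lambda\,\mathrm{KL}(\pi_\theta(\cdot|x)\,\|\,\pi_0(\cdot|x))\big].$$

### 2.2 Reward Variance

The average initial reward variance is
$$\sigma^2=\mathbb E_{x\sim\mathcal S}\big[\mathrm{Var}_{y\sim\pi_0(\cdot|x)}[r_{\rm RM}(x,y)]\big]\le 1 .$$
We assume $\sigma>0$, since otherwise $\theta_0$ already maximizes $\phi$.

## 3 Theory: The Optimal Bound on Reward Maximization Time

This section gives abridged results. Full statements are in Appendix A and proofs are in Appendix B.

### 3.1 Technical Setting

**Policy parameterization.** We consider general autoregressive policies
$$\pi_\theta(y|x)=\prod_{l=1}^L\mathrm{softmax}(f_\theta(x,y_{<l}))_{y_l},$$
with $f_\theta$ continuously differentiable in $\theta$. The policy is *log-linear* if $f_\theta$ is affine in $\theta$. We say that *the Jacobian bound holds at $\theta$* if the Jacobian of $f_\theta(x,y_{<l})$ with respect to $\theta$ has spectral norm at most $J$ for every prompt and prefix.

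**Optimization.** Except in Section 3.4, training follows the gradient flow $\dot\theta(t)=\nabla\phi(\theta(t))$ from $\theta(0)=\theta_0$. Fix any prompt $x\in\mathcal X$ and any reward $r$, for example the ground truth reward. For $\gamma>0$, let $t_\gamma\in(0,\infty]$ be the first time at which $V_r(\theta(t);x)\ge V_r(\theta_0;x)+\gamma$. As in [2], $J$ is chosen so that the Jacobian bound holds up to time $t_\gamma$.

### 3.2 KL Regularization Compounds the Cost of Low Reward Variance

**Theorem 1** (Abridged version of Theorem 4). *With $\bar\gamma=\min\{\gamma,1/5\}$,*
$$t_\gamma\ \ge\ T_0:=\frac1{LJ^2}\Big(\frac{\bar\gamma}{\sigma}+\frac{\lambda\bar\gamma^2}{\sigma^2}\Big).$$

*Proof sketch (full proof in Appendix B.3).* The parameters must travel a distance $\ell\asymp\bar\gamma/(J\sqrt L)$. A gradient flow that does so in time $t$ gains at least $\ell^2/t$ in its objective. However, within this distance the objective can gain only $O(\min\{\sigma\bar\gamma,\sigma^2/\lambda\})$.

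The last claim is the main difficulty. Variance controls reward gains through the $\chi^2$ divergence, whereas the penalty is a KL divergence. Likelihood ratios can reach $e^{\Theta(\bar\gamma\sqrt L)}$ in this region, so the two cannot be compared pointwise. A martingale argument (Lemma 2) shows that they are nevertheless comparable, with constants independent of $L$. ∎

The bound of [2, Theorem 4] is
$$t_\gamma\ge\frac{\min\{1-e^{-\gamma/9},\,1-e^{-7/(3\lambda)}\}}{8L^2J^2\sigma^{2/3}}.$$
For every feasible target $\gamma\le2$, the first term of $T_0$ alone is larger by a factor of at least $7L\sigma^{-1/3}$.

The second term also improves the rate for tabular policies. There, each training prompt evolves as a separate problem with $L=J=1$, slowed by a factor of $|\mathcal S|$. Hence $t_\gamma\ge|\mathcal S|(\bar\gamma/\sigma_x+\lambda\bar\gamma^2/\sigma_x^2)$, where $\sigma_x^2$ is the reward variance of $x\in\mathcal S$.

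### 3.3 The Lower Bound Is Optimal

Let $T^\star=T^\star(\sigma,\lambda,\gamma,L,J)$ be the infimum of $t_\gamma$ over all policies, rewards, and prompts with the given $\lambda,L,J$ and average reward variance at most $\sigma^2$. It is the best possible lower bound in terms of these five quantities. Define $\tau_0(u)=u$ and, for $\lambda>0$,
$$\tau_\lambda(u)=\begin{cases}\dfrac1\lambda\ln\dfrac1{1-\lambda u},&\lambda u\le\frac12,\\[2mm] 2\lambda u^2+\dfrac{\ln2-1/2}{\lambda},&\lambda u>\frac12 .\end{cases}$$

**Theorem 2** (Abridged version of Theorem 5). *For $\gamma\le1/2$ we have $T^\star=\Theta(T_0)$. For small $\gamma$,*
$$T^\star=\big(1+O(\gamma+\sigma^2)\big)\,\frac{2}{LJ^2}\,\tau_\lambda\Big(\frac{\gamma}{c_L\sigma}\Big),$$
*where $c_L\in[1/\sqrt3,1]$ is given by an explicit recursion. All implied constants are absolute.*

*Proof sketch (full proof in Appendix B.4).* Lemma 2 reduces the lower bound to a minimum-time problem for a quadratic objective in a Hilbert space, which we solve exactly. We realize its solution with one parameter, two tokens, a training prompt, and a held-out prompt. Under weak regularization, the fastest instance changes the training prompt's distribution as quickly as the Jacobian bound permits. Under strong regularization, it changes that distribution slowly, so that the small available gain in $\phi$ lasts for the whole distance. ∎

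### 3.4 Sampled Gradients Do Not Remove the Barrier

RLOO [4, 5] draws $x'\sim\mathcal S$ and $n\ge2$ independent outputs $y^i\sim\pi_{\theta_k}(\cdot|x')$. It sets $\theta_{k+1}=\theta_k+\eta\hat g_k$, where
$$\hat g_k=\frac1n\sum_{i=1}^n\Big(G_i-\frac1{n-1}\sum_{j\ne i}G_j\Big)\nabla\ln\pi_{\theta_k}(y^i|x'),\qquad G_i=r_{\rm RM}(x',y^i)-\lambda\ln\frac{\pi_{\theta_k}(y^i|x')}{\pi_0(y^i|x')}.$$
We also allow averaging this estimate over any number of sampled prompts.

**Theorem 3** (Abridged version of Theorem 6). *Suppose that the logit Jacobians are $H$-Lipschitz, $\sigma\le\bar\gamma$, and $\eta$ is below a threshold independent of $\sigma$. To increase the reward by $\gamma$ with constant probability, RLOO needs*
$$\Omega\Big(\frac1\eta\min\Big\{T_0,\frac1{\sqrt L\,H\sigma}\Big\}\Big)\quad\text{steps.}$$

*Proof sketch (full proof in Appendix B.5).* Sampling noise destroys the monotonicity of $\phi$, so we track $\|\theta_k-\theta_0\|^2$ instead. By Lemma 2, the KL gradient supplies a restoring force that absorbs the noise of its own estimate. ∎

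Thus smooth networks need $\Omega(\sigma^{-1})$ steps. Log-linear policies, for which $H=0$, obey the full rate of Theorem 1.

## 4 Related Work

**Reward variance and vanishing gradients.** The closest work is [2], which builds on the gradient bound of [6]. We take from [2] the problem and the strategy of bounding parameter movement. Its proof tracks the growth of the variance, whereas ours bounds the gain in the objective. Gradient bounds at a single point that scale with the reward's standard deviation are known [7, 8], as is the orthogonality of token-level scores [9, 10]. We are not aware of an earlier bound with the $\lambda/\sigma^2$ term for general policies, or of a matching upper bound.

**Other barriers for policy gradient.** Softmax policies can stall near suboptimal outputs [11, 12] or lose coverage of optimal ones [13]. Weak base models can also force many reward queries [14]. These results concern tabular or linear policies and mostly exhibit particular hard instances. Theorem 1 applies to every instance with low reward variance.

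**Origins of the tools.** The length–energy inequality for gradient flows is classical, and Seroussi et al. [15] use this type of inequality to bound training times. Bounding reward changes by variance and $\chi^2$ divergence is also standard, and in general KL divergence does not control $\chi^2$; see [16] for the consequences in alignment. Lemma 2 is an elementary discrete-time relative of the reverse Hölder inequalities for exponential martingales [17]. The two-point comparison in Lemma 1 is the one used by Hoeffding [18].

## 5 Conclusion

We determined the shortest time in which policy gradient can improve a reward, given the initial reward variance. It scales as $1/\sigma$ when $\sigma\gtrsim\lambda\gamma$ and as $1/\sigma^2$ when $\sigma\lesssim\lambda\gamma$. Whether a reward model separates outputs well enough should therefore be judged relative to the KL coefficient.

### 5.1 Limitations and Future Work

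**Rewards averaged over the training set.** Like [2, Theorem 4], our bound covers every prompt, and the matching instances use a held-out one. For the training-set average, Theorem 4 gives an additional restriction, but we do not determine the optimal time.

**Other update rules.** For nonlinear networks with sampled gradients, we do not know whether the $1/\sigma^2$ rate persists. Our results also do not cover Adam or per-prompt reward normalization.

## Appendix A Detailed Statements of Theoretical Results

Put $\kappa=J\sqrt{L/2}$, and let $\mathcal B$ be the closed ball of radius $\bar\gamma/\kappa$ around $\theta_0$. Define $c_L=2U_L(0)/\sqrt L$, where
$$U_0(u)=|u|,\qquad U_{l+1}(u)=\max_{q\in[0,1]}\big\{qU_l(u+1-q)+(1-q)U_l(u-q)\big\}.$$

**Theorem 4.** *Consider gradient flow with any $\lambda\ge0$, $\gamma>0$, prompt $x$, and reward $r$.*

*(i) If the Jacobian bound holds up to time $t_\gamma$, or throughout $\mathcal B$, then $t_\gamma\ge T_0$.*

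*(ii) If $\lambda>0$, $t\le\lambda/(25LJ^2\sigma^2)$, and the Jacobian bound holds up to time $t$, then*
$$\big|\mathbb E_{x'\sim\mathcal S}[V_r(\theta(t);x')-V_r(\theta_0;x')]\big|\le4\sigma/\lambda .$$
*For $r=r_{\rm RM}$, the right side improves to $4\sigma^2/\lambda$.*

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for all $\sigma\in(0,1]$, $\lambda\ge0$, $L\ge1$, and $J>0$.*

*(i) If $0<\gamma\le1/2$, then $T_0\le T^\star\le CT_0$. A log-linear policy achieves the upper bound.*

*(ii) If $0<\gamma\le1/50$, then*
$$1-C\gamma\ \le\ \frac{\kappa^2\,T^\star}{\tau_\lambda(\gamma/(c_L\sigma))}\ \le\ 1+C(\gamma+\sigma^2).$$

*Both upper bounds are achieved with $r=r_{\rm RM}$.*

**Theorem 6.** *Suppose that throughout $\mathcal B$ the Jacobian bound holds and the logit Jacobians are $H$-Lipschitz in spectral norm. Let $\sigma\le\bar\gamma$ and $\eta\le1/(40(1+\lambda)L^2J^2)$. Then, for any prompt $x$, reward $r$, and $N\ge1$, the RLOO iterates satisfy*
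$$\Pr\Big[\max_{k\le N}V_r(\theta_k;x)\ge V_r(\theta_0;x)+\gamma\Big]\le N\eta\Big(\frac{20}{T_0}+9\sqrt L\,H\sigma\Big).$$

## Appendix B Deferred Proofs

### B.1 Notation

Martingales are indexed by token position. For functions of $(x,y)$, inner products and norms are those of $L^2$ under $x\sim\mathcal S$, $y\sim\pi_0(\cdot|x)$. Set
$$A(x,y)=r_{\rm RM}(x,y)-V_{r_{\rm RM}}(\theta_0;x),\qquad w=\pi_\theta/\pi_0,\qquad h=w-1 .$$
Then $\|A\|=\sigma$, and the gain in the objective is
$$\Phi:=\phi(\theta)-\phi(\theta_0)=\langle A,h\rangle-\lambda\,\mathbb E_{x\sim\mathcal S}\big[\mathrm{KL}(\pi_\theta(\cdot|x)\|\pi_0(\cdot|x))\big].\tag{1}$$
Upper bounds with $\lambda$ in the denominator are read as $+\infty$ when $\lambda=0$.

### B.2 Useful Lemmas

**Lemma 1.**

*(a) If martingale differences $\xi_1,\dots,\xi_L$ each lie, given the past, in an interval of length one, then $\mathbb E|\sum_l\xi_l|\le c_L\sqrt L/2$. Equality is attained by $\xi_l=y_l-q(y_{<l})$, with $y_l\sim\mathrm{Bernoulli}(q(y_{<l}))$, for suitable $q(y_{<l})\in(0,1)$. Also $1/\sqrt3\le c_L\le1$.*

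*(b) Suppose the Jacobian bound holds at $\theta$. For any vector $u$, the variable $\langle\nabla\ln\pi_\theta(y|x),u\rangle$ is a sum of $L$ martingale differences under $\pi_\theta(\cdot|x)$, with conditional variances at most $\kappa^2\|u\|^2/L$. Moreover, $\|\nabla V_r(\theta;x)\|\le c_L\kappa$.*

*Proof.* (a) Each $U_l$ is convex, by induction. An interval of length one containing the values of a centered variable $\xi$ has the form $[-q,1-q]$ with $q\in[0,1]$. Bounding $U_l$ by its chord gives
$$\mathbb E\,U_l(u+\xi)\le qU_l(u+1-q)+(1-q)U_l(u-q)\le U_{l+1}(u).$$
Backward induction proves the bound, and choosing a maximizing $q$ at each step gives equality. By Jensen's inequality, the endpoints $q\in\{0,1\}$ minimize the middle expression, so an interior maximizer exists.

Conditional variances are at most $1/4$, so $c_L\le1$. For independent fair bits, $X=L^{-1/2}\sum_l(2y_l-1)$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $c_L\ge\mathbb E|X|\ge1/\sqrt3$.

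(b) Let $d$ be the Jacobian at $(x,y_{<l})$ applied to $u$. The $l$th term is $d_{y_l}-\mathbb E[d_{y_l}|y_{<l}]$. Its conditional range is at most $\sqrt2\|d\|\le2\kappa\|u\|/\sqrt L$, which gives the variance bound. By (a),
$$|\langle\nabla V_r,u\rangle|\le\mathbb E|\langle\nabla\ln\pi_\theta,u\rangle|\le c_L\kappa\|u\|.\qquad∎$$

**Lemma 2.** *Let $P,Q$ be autoregressive softmax distributions on $\mathcal V^L$. Suppose their logit vectors differ by at most $z\sqrt{2/L}$ in Euclidean norm at every prefix, where $z\le1/5$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm, and put*
$$w=Q/P,\quad\chi=\|w-1\|_P,\quad\epsilon=\sqrt{e^{z^2}-1}\le1.011z,\quad\Lambda(z)=\frac{e^{z+z^2/2}}{1-\epsilon}\le1.6 .$$

*(a) $\chi\le\epsilon$.*

*(b) $e^{-2z}(1-\epsilon)\chi^2\le2\,\mathrm{KL}(Q\|P)\le e^{2z}(1+\epsilon)\chi^2$.*

*(c) If $X$ is a sum of $L$ martingale differences under $Q$ with conditional variances at most $\nu^2/L$, then $\|wX\|_P\le\Lambda(z)\nu$.*

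*(d) Let $\rho_l=Q(y_l|y_{<l})/P(y_l|y_{<l})$ and $Z=\sum_l(\ln\rho_l-\mathbb E_Q[\ln\rho_l|y_{<l}])$. Then $\|wZ\|_P\le1.6\chi$ and $\mathbb E_Q[Z\ln w]\ge0.3\chi^2$.*

*Proof.* The products $w_l=\rho_1\cdots\rho_l$ form a $P$-martingale with $w_0=1$. Let $\chi_l^2=\mathrm{Var}_P(\rho_l|y_{<l})$ and $k_l=\mathbb E_Q[\ln\rho_l|y_{<l}]$. Given the prefix, $\ln\rho_l$ has range at most $2z/\sqrt L$, and $\rho_l$ has mean one under $P$. Hence $e^{-2z}\le\rho_l\le e^{2z}$.

(a) The function $\psi(\alpha)=\ln\mathbb E_P[\rho_l^\alpha|y_{<l}]$ vanishes at $0$ and $1$. Its second derivative is a variance of $\ln\rho_l$ under a tilted law, so it is at most $z^2/L$. Therefore
$$\ln(1+\chi_l^2)=\psi(2)-2\psi(1)+\psi(0)\le z^2/L.$$
It follows that $\mathbb E_Pw_l^2\le e^{z^2}$, which proves (a). It also follows that $\chi_l^2\le e^{z^2/L}-1\le\epsilon^2/L$.

(b) Orthogonality of increments gives $\chi^2=\sum_l\mathbb E_P[w_{l-1}^2\chi_l^2]$. Let $B=\sum_l\mathbb E_P[w_{l-1}\chi_l^2]$. By Cauchy–Schwarz and $\|w_{l-1}-1\|_P\le\chi$,
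$$|\chi^2-B|\le\Big(\sum_l\mathbb E_P[w_{l-1}^2\chi_l^2]\Big)^{1/2}\Big(\sum_l\mathbb E_P[(w_{l-1}-1)^2\chi_l^2]\Big)^{1/2}\le\epsilon\chi^2.\tag{2}$$
Taylor's theorem for $u\ln u-u+1$ at $u=1$ gives $e^{-2z}\chi_l^2\le2k_l\le e^{2z}\chi_l^2$. The chain rule $\mathrm{KL}(Q\|P)=\sum_l\mathbb E_P[w_{l-1}k_l]$ now proves (b).

(c) Let $X_l$, $\xi_l$, and $\nu_l^2$ be the partial sums, increments, and conditional variances of $X$ under $Q$. Then
$$w_lX_l-w_{l-1}X_{l-1}=w_{l-1}X_{l-1}(\rho_l-1)+w_{l-1}\rho_l\xi_l .$$
Both terms on the right are martingale differences under $P$. In particular, $\|w_{l-1}X_{l-1}\|_P\le\|wX\|_P$. Also $\mathbb E_P[\rho_l^2\xi_l^2|y_{<l}]\le e^{2z}\nu_l^2$. Summing each term over $l$ and using orthogonality and the triangle inequality,
$$\|wX\|_P\le\epsilon\|wX\|_P+e^z\Big(\sum_l\mathbb E_P[w_{l-1}^2\nu_l^2]\Big)^{1/2}.\tag{3}$$
The last sum is at most $e^{z^2}\nu^2$, and rearranging proves (c).

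(d) Take $X=Z$. At a fixed prefix, let $p_i$ be the probability of token $i$ under $P$, let $\rho(i)$ be its likelihood ratio, and put $d_{ij}=\ln(\rho(i)/\rho(j))$. Then
$$\nu_l^2=\tfrac12\sum_{i,j}p_ip_j\rho(i)\rho(j)\,d_{ij}^2,\qquad\chi_l^2=\tfrac12\sum_{i,j}p_ip_j\rho(i)\rho(j)\,4\sinh^2(d_{ij}/2).$$
Since $d^2\le4\sinh^2(d/2)\le e^{|d|}d^2$, we get $e^{-2z}\chi_l^2\le\nu_l^2\le\chi_l^2$. Thus (3) gives $\|wZ\|_P\le1.6\chi$, and (2) gives
$$0.53\chi^2\le e^{-2z}B\le\mathbb E_QZ^2\le B\le1.21\chi^2.$$
Write $\ln w=Z+K$, where $K=\sum_lk_l$. Jensen's inequality gives $0\le k_l\le\ln(1+\chi_l^2)$, so $0\le K\le z^2$. Hence $\mathbb E_QK^2\le z^2\,\mathrm{KL}(Q\|P)\le z^2\chi^2$. By Cauchy–Schwarz,
$$\mathbb E_Q[Z\ln w]\ge(0.53-1.1z)\chi^2\ge0.3\chi^2.\qquad∎$$

### B.3 Proof of Theorem 4

Let $z(t)=\kappa\int_0^t\|\dot\theta(t')\|\,dt'$. Suppose the Jacobian bound holds on $[0,T]$ and $z(T)=D\in(0,1/5]$. At each time $t\le T$, every logit vector has moved by at most $Jz(t)/\kappa\le D\sqrt{2/L}$. Apply Lemma 2(a, b) to each training prompt. With (1), this gives
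$$\|h\|\le1.011D,\qquad0\le\Phi\le\sigma\|h\|-0.267\lambda\|h\|^2,$$
where $\Phi\ge0$ because $\dot\Phi=\|\dot\theta\|^2$. Consequently, on $[0,T]$,
$$\|h\|\le\min\{1.011D,\ 4\sigma/\lambda\},\qquad\Phi\le\min\{1.011\sigma D,\ 0.937\sigma^2/\lambda\}.\tag{4}$$
In particular, $\Phi(T)\big(\frac1{\sigma D}+\frac\lambda{\sigma^2}\big)\le2$. By Cauchy–Schwarz, $D^2\le\kappa^2T\int_0^T\|\dot\theta\|^2dt=\kappa^2T\Phi(T)$. Since $2\kappa^2=LJ^2$, we conclude that
$$T\ge\frac1{LJ^2}\Big(\frac D\sigma+\frac{\lambda D^2}{\sigma^2}\Big).\tag{5}$$

(i) Assume $t_\gamma<\infty$. If $z(t_\gamma)<\bar\gamma$, then under either hypothesis the Jacobian bound holds on $[0,t_\gamma]$. Lemma 1(b) would then bound the reward increase by $z(t_\gamma)<\gamma$, a contradiction. So $z$ first reaches $\bar\gamma$ at some $T\le t_\gamma$, and (5) applies with $D=\bar\gamma$.

(ii) By (5) with $D=1/5$, we have $z(t)<1/5$, so (4) applies at time $t$. The change in average reward is $\langle r,h\rangle$, whose absolute value is at most $\|h\|\le4\sigma/\lambda$. For $r=r_{\rm RM}$ it equals $\langle A,h\rangle$, which gives an extra factor of $\sigma$. ∎

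### B.4 Proof of Theorem 5

We first solve the quadratic problem. Given $\sigma,D>0$ and $\lambda\ge0$, set
$$(v_0,b)=\begin{cases}(\sigma,\ \sigma-\lambda D),&2\lambda D\le\sigma\quad\text{(Case I)},\\ \big(\frac{\sigma^2}{2\lambda D},\ \frac{\sigma^2}{4\lambda D}\big),&2\lambda D>\sigma\quad\text{(Case II)}.\end{cases}$$
For $z\in[0,D]$, define $v(z)=\min\{v_0,\ b+\lambda(D-z)\}$ and $m(z)=v(z)^{-2}$. Then $v_0/2\le v\le v_0$, $m$ is nondecreasing, and $v_0D=\min\{\sigma D,\sigma^2/(2\lambda)\}$. For Lipschitz $F$ with $F(0)=0$, put
$$\mathcal L[F]=\int_0^DmF'\,dz=m(0)F(D)+\int_0^Dm'(z)\big(F(D)-F(z)\big)dz.\tag{6}$$

**Lemma 3.** *Write $\tau=\tau_\lambda(D/\sigma)$.*

*(a) $\int_0^Ddz/v(z)=\tau$.*

*(b) There is a function $s$ on $[0,D]$ with Lipschitz derivative such that $s(0)=0$, $0\le s'\le1$, and $(\sigma-\lambda s)s'=v$.*

*(c) Let $\tilde h$ be a 1-Lipschitz curve on $[0,D]$ in a Hilbert space, with $\tilde h(0)=0$, and let $\|A\|=\sigma$. Then $F=\langle A,\tilde h\rangle-\frac\lambda2\|\tilde h\|^2$ satisfies $\mathcal L[F]\le\tau$.*

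*Proof.* If $\lambda=0$, then $v\equiv\sigma$, and the claims follow by taking $s(z)=z$ and noting $F(D)\le\sigma D$. Let $\lambda>0$ and $z_1=D-(v_0-b)/\lambda\in[0,D]$. The function $v$ is constant on $[0,z_1]$ and has slope $-\lambda$ on $[z_1,D]$.

(a) The integral is $z_1/v_0+\lambda^{-1}\ln(v_0/b)$, which equals $\tau$ in both cases.

(b) In Case I take $s(z)=z$. In Case II, define $\sigma-\lambda s(z)$ to be $\sqrt{\sigma^2-2\lambda v_0z}$ on $[0,z_1]$ and $v(z)$ on $[z_1,D]$. Both expressions equal $v_0$ at $z_1$. Thus $s'$ increases to one on $[0,z_1]$ and equals one afterwards, and $(\sigma-\lambda s)s'=v$. In both cases $\sigma-\lambda s(D)=b$.

(c) Let $\beta=\|A-\lambda\tilde h(D)\|$. Completing the square and expanding around $\tilde h(D)$ give
$$F(D)=\frac{\sigma^2-\beta^2}{2\lambda},\qquad F(D)-F(z)\le\beta(D-z)+\frac\lambda2(D-z)^2.$$
The function $F_*(z)=\int_0^zv=\sigma s(z)-\lambda s(z)^2/2$ satisfies both relations with $b$ in place of $\beta$, the second with equality for $z\ge z_1$. Also $\mathcal L[F_*]=\tau$ by (a). Integration by parts gives
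$$I:=\int_{z_1}^Dm'(z)(D-z)\,dz=\frac1\lambda\Big(\frac1b-\frac2{v_0}+\frac b{v_0^2}\Big).$$
Using (6) and $b^2-\beta^2\le-2b(\beta-b)$,
$$\mathcal L[F]-\tau\le\frac{b^2-\beta^2}{2\lambda v_0^2}+(\beta-b)I\le\frac{\beta-b}\lambda\Big(\frac1b-\frac2{v_0}\Big).$$
In Case II the last factor is zero. In Case I it is nonpositive, while $\beta\ge\sigma-\lambda D=b$. ∎

**Lower bounds.** Both claimed lower bounds are nonincreasing in $\sigma$, so we may take $\sigma^2$ to be the instance's actual variance. The lower bound in (i) is then Theorem 4.

For (ii), assume $t_\gamma<\infty$ and put $D=\gamma/c_L<1/5$. By Lemma 1(b), $z(T)=D$ for some $T\le t_\gamma$. The parameters are constant wherever $z$ is, so we may regard $h$ and $\Phi$ as Lipschitz functions of $z\in[0,D]$. Since $\dot\Phi=\dot z^2/\kappa^2$, expanding $(\kappa-\dot z/(\kappa v))^2\ge0$ gives $\kappa^2\ge2\dot z/v-m\dot\Phi$. Integrating over $[0,T]$,
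$$\kappa^2T\ge2\tau-\mathcal L[\Phi].\tag{7}$$

We have $\dot h=w\langle\nabla\ln\pi_\theta,\dot\theta\rangle$. Lemmas 1(b) and 2(c) therefore give $\|\dot h\|\le\Lambda(D)\dot z$. So $\tilde h=h/\Lambda(D)$ is 1-Lipschitz in $z$. Let $F$ be as in Lemma 3(c). By (1), Lemma 2(b), and $\Lambda(D)=1+O(D)$,
$$|\Phi-F|\le O(D)\big(\sigma\|h\|+\lambda\|h\|^2\big)\le O(D)\,v_0D,$$
where the last step uses (4). By (6),
$$|\mathcal L[\Phi-F]|\le2m(D)\sup|\Phi-F|\le O(D)\,D/v_0\le O(D)\,\tau.$$
Combining this with (7) and Lemma 3(c) gives $\kappa^2t_\gamma\ge(1-O(\gamma))\tau$.

**Construction for the upper bounds.** Take $\mathcal V=\{0,1\}$, a scalar parameter with $\theta_0=0$, and write $z=\kappa\theta$. There are two prompts: $x_{\rm tr}$, with $\mathcal S=\{x_{\rm tr}\}$, and the evaluation prompt $x$.

*Training prompt.* At every prefix, use the logits $(-s(z)/\sqrt L,\ s(z)/\sqrt L)$, for a function $s$ with $s(0)=0$ and $0\le s'\le1$ to be chosen. The Jacobian norm is $Js'\le J$. The policy is $P_s\propto e^{sX}P_0$, where $P_0$ is uniform and $X=L^{-1/2}\sum_l(2y_l-1)$. Let $r=r_{\rm RM}$ be $\sigma X$ clipped to $[-1,1]$. Its initial variance is at most $\sigma^2$.

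Write $\mathbb E_s$ for expectation under $P_s$. The objective is $g(s)=\mathbb E_s[r]-\lambda\mathrm{KL}(P_s\|P_0)$. We claim that
$$g'(s)\ge\sigma(1-\sigma^2/2)-(3\sigma+\lambda)s\qquad(0\le s\le1).\tag{8}$$
Indeed, $(u-1/\sigma)_+\le\frac4{27}\sigma^2u^3$ for $u\ge0$, and $\mathbb E_0X^4\le3$. Hence the derivative of $\mathbb E_s[r]$ at zero is
$$\mathbb E_0[rX]=\sigma-\sigma\,\mathbb E_0\big[|X|(|X|-1/\sigma)_+\big]\ge\sigma(1-\sigma^2/2).$$
Under $P_s$, the variable $X$ has mean $\mu=\sqrt L\tanh(s/\sqrt L)\le s$ and variance at most one. Its fourth central moment is at most three, since that of each independent sign is at most $4/3$. Thus $\mathbb E_s[r^2]\le2\sigma^2$, and
$$\Big|\frac{d^2}{ds^2}\mathbb E_s[r]\Big|=\big|\mathrm{Cov}_s\big(r,(X-\mu)^2\big)\big|\le\sqrt6\,\sigma\le3\sigma.$$
Finally, $\frac d{ds}\mathrm{KL}(P_s\|P_0)=s\,\mathrm{Var}_s(X)\le s$. This proves (8). Gradient flow takes the form
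$$\dot z=\kappa^2g'(s(z))\,s'(z).\tag{9}$$

*Evaluation prompt.* Given probabilities $q=q(y_{<l})\in(0,1)$, use the logits $(\ln(1-q)-z/\sqrt L,\ \ln q+z/\sqrt L)$. The Jacobian norm is $J$. If $q_{l,z}$ is the resulting conditional probability of $y_l=1$, the score with respect to $z$ is $X_z=\frac2{\sqrt L}\sum_l(y_l-q_{l,z})$. It satisfies $\mathbb EX_z^2\le1$ and $|\partial_zX_z|\le1$.

On this prompt let $r=r_{\rm RM}=\mathrm{sign}(X_0)$, with $\mathrm{sign}(0)=0$, and denote its expectation by $V(z)$. Then $V'(0)=\mathbb E_{\pi_0}|X_0|$ and $|V''|=|\mathbb E[r(X_z^2+\partial_zX_z)]|\le2$. Therefore
$$V(z)-V(0)\ge z\,\mathbb E_{\pi_0}|X_0|-z^2.\tag{10}$$

**Upper bound in (i).** Take $q\equiv1/2$. The evaluation policy is then $P_z$, with $X_0=X$ and $V(0)=0$. If $\gamma\le0.08$, set $D=3\gamma$, so that (10) gives $V(D)\ge\sqrt3\gamma-9\gamma^2\ge\gamma$. Otherwise set $D=3$, for which
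$$V(3)\ge1-2P_3(X\le0)\ge1-\frac2{\mathbb E_0e^{3X}}\ge1-\frac2{1+9/2}>\frac12.$$
In both cases $V(D)\ge\gamma$ and $\gamma\le D\le40\gamma$.

Put $s_*=\min\{\gamma,\sigma/(12\sigma+4\lambda)\}$ and $s(z)=s_*z/D$. The policy is log-linear, and (8) gives $g'\ge\sigma/4$ on $[0,s_*]$. By (9),
$$t_\gamma\le\frac{4D^2}{\kappa^2\sigma s_*}\le\frac{6400\gamma^2}{\kappa^2\sigma}\Big(\frac1\gamma+12+\frac{4\lambda}\sigma\Big)=O(T_0).$$

**Upper bound in (ii).** Take $q$ from Lemma 1(a), so that $\mathbb E_{\pi_0}|X_0|=c_L$. Put $D=(1+12\gamma)\gamma/c_L$. Then $D^2\le12\gamma^2$, so (10) gives $V(D)-V(0)\ge\gamma$.

Put $\sigma'=\sigma(1-\sigma^2/2-3D)\ge\sigma/4$. Take $s$ and $v$ from Lemma 3 for $(\sigma',\lambda,D)$, and extend $s$ linearly outside $[0,D]$. On $[0,D]$, equations (8) and (9) give $\dot z\ge\kappa^2(\sigma'-\lambda s)s'=\kappa^2v(z)$. Hence $\kappa^2t_\gamma\le\tau_\lambda(D/\sigma')$.

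Both branches of $\tau_\lambda$ satisfy $u\tau_\lambda'(u)\le2\tau_\lambda(u)$, so $\tau_\lambda(\alpha u)\le\alpha^2\tau_\lambda(u)$ for $\alpha\ge1$. Apply this with $u=\gamma/(c_L\sigma)$ and
$$\alpha=\frac{1+12\gamma}{1-\sigma^2/2-3D}=1+O(\gamma+\sigma^2)$$
to complete the proof. ∎

### B.5 Proof of Theorem 6

Define $R>0$, $\nu$, and $\Gamma$ by
$$R^{-2}=\max\Big\{\frac{\kappa^2}{\bar\gamma^2},\ \sqrt{L/8}\,\frac{H\lambda}\sigma\Big\},\qquad\nu=\sqrt{L/8}\,HR^2,\qquad\Gamma=\min\Big\{\sigma\bar\gamma,\frac{\sigma^2}\lambda\Big\}.$$
Then $\kappa R\le\bar\gamma$ and $\lambda\nu\le\sigma$. Fix $\theta=\theta_0+\Delta$ with $\|\Delta\|<R$. Lemma 2 applies to each prompt with $z=\bar\gamma$, so $a:=\|h\|\le1.011\bar\gamma$. Write $\mathbb E_\theta$ for expectation over $x'\sim\mathcal S$ and $y\sim\pi_\theta(\cdot|x')$. From $u\ln^2u\le(u-1)^2$ and $|A|\le2$,
$$\mathbb E_\theta[\ln^2w]\le a^2,\qquad\mathbb E_\theta[A^2]=\sigma^2+\langle h,A^2\rangle\le\sigma^2+2\sigma a.\tag{11}$$

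**Mean of the update.** Given the prompt, each baseline is independent of the output whose score it multiplies. Hence
$$\mathbb E\hat g=\nabla\phi=\mathbb E_\theta[(A-\lambda\ln w)\nabla\ln\pi_\theta].$$
At each prefix, the Jacobian at $\theta$ applied to $\Delta$ equals $f_\theta-f_{\theta_0}$ plus a vector of norm at most $HR^2/2$. Centering both parts under the next-token distribution gives $\langle\nabla\ln\pi_\theta,\Delta\rangle=Z+Z'$. Here $Z$ is as in Lemma 2(d), and $Z'$ is a sum of martingale differences with conditional variances at most $H^2R^4/8=\nu^2/L$. By Lemma 2(c, d) and (11),
$$\begin{aligned}\langle\nabla\phi,\Delta\rangle&=\langle A,w(Z+Z')\rangle-\lambda\mathbb E_\theta[Z\ln w]-\lambda\mathbb E_\theta[Z'\ln w]\\&\le1.6\sigma(a+\nu)-0.3\lambda a^2+\lambda a\nu\\&\le2.6\sigma a+1.6\sigma\nu-0.3\lambda a^2 .\end{aligned}$$

**Second moment of the update.** We have $\|\nabla\ln\pi_\theta\|\le\sqrt2LJ$. Given the prompt, each coefficient $G_i-\frac1{n-1}\sum_{j\ne i}G_j$ has second moment $\frac n{n-1}\mathrm{Var}(G_1)\le2\,\mathrm{Var}(G_1)$. By Jensen's inequality, which also covers averaging over prompts, and by (11),
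$$\mathbb E\|\hat g\|^2\le4L^2J^2\,\mathbb E_\theta[(A-\lambda\ln w)^2]\le8L^2J^2(\sigma^2+2\sigma a+\lambda^2a^2).$$

**Combining the estimates.** The assumptions give $8\eta L^2J^2\le0.2/(1+\lambda)$ and $\sigma^2/(1+\lambda)\le\Gamma$. Therefore
$$\mathbb E\|\Delta+\eta\hat g\|^2-\|\Delta\|^2\le\eta\big(5.6\sigma a-0.4\lambda a^2+0.2\Gamma+3.2\sigma\nu\big)\le\eta(20\Gamma+3.2\sigma\nu),$$
because $5.6\sigma a-0.4\lambda a^2\le\min\{5.7\sigma\bar\gamma,\ 19.6\sigma^2/\lambda\}$.

Let $k_*$ be the first index with $\|\theta_k-\theta_0\|\ge R$. By Lemma 1(b), the reward increase before $k_*$ is less than $\kappa R\le\gamma$. Summing the last display along the stopped process gives
$$R^2\Pr[k_*\le N]\le\mathbb E\|\theta_{\min\{k_*,N\}}-\theta_0\|^2\le N\eta(20\Gamma+3.2\sigma\nu).$$
Finally, $\Gamma/R^2\le1/T_0+\sqrt{L/8}\,H\sigma$ and $\sigma\nu/R^2=\sqrt{L/8}\,H\sigma$. Since $23.2/\sqrt8<9$, the theorem follows. ∎
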